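# A short proof for quadratic programming on graphs without long odd cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kamiński proved that, for fixed $K$, a quadratic function of 0–1 variables can be maximized in polynomial time if its quadratic terms have nonpositive coefficients and form a graph with no odd cycle longer than $2K+1$. We give a short proof that uses only minimum cuts and the block tree. The resulting algorithm takes $O(4^K n^3)$ arithmetic operations on $n$ variables.

## 1 Introduction

Some NP-hard graph problems become tractable when long odd cycles are forbidden. For an integer $K\ge 0$, let $\mathcal G(K)$ be the class of graphs whose odd cycles all have length at most $2K+1$. Polynomial algorithms on $\mathcal G(K)$, for fixed $K$, were found by Hsu, Ikura and Nemhauser [8] for weighted MAXIMUM-INDEPENDENT-SET, and by Grötschel and Nemhauser [6] for MAXIMUM-CUT with positive weights. Kamiński [10] extended both results to *quadratic binary programming on graphs* (QBPG), defined in Section 2.

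The proof in [10] solves the bipartite case by linear programming and reduces the general case to blocks. In a block it searches for a longest odd cycle and tries every assignment on it. This lowers $K$, by a lemma of [8] that any two longest odd cycles of a 2-connected graph meet. Later, Panolan and Rai [11] obtained running times $2^{O(K)}n^{O(1)}$ for the independent set and cut problems. One can also bound the treewidth of the non-bipartite blocks and run a dynamic program on each; Gollin and Wiederrecht [5] develop this approach for larger classes.

In this note we show that no separate method is needed inside a block. The reduction to blocks already removes one vertex from each of them, and *repeating this reduction, rooted at any neighbour of the vertex just removed, leaves only bipartite graphs after at most $2K$ rounds*. The reason is that each round lengthens a certain path, and at the end this path closes to an odd cycle. The proof uses no longest cycles, disjoint-paths theorem, tree decompositions or linear programming.

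Lemmas 1 and 2 are known, and we prove them for completeness. Repeatedly deleting a vertex from each block is the operation behind 2-treedepth [9] and block elimination distance [3]. The idea of growing a path through nested blocks appears in [9, Lemma 11] and, closest to our Lemma 3, in Briański et al. [1, Lemma 4], where it bounds the treedepth of a 2-connected graph by its circumference. What we add is the parity argument, and the observation that the block reduction can then serve as the whole recursion.

## 2 The problem QBPG

Let $G=(V,E)$ be a finite simple graph with $n$ vertices. Each vertex $v$ has a real weight $a_v$, and each edge $uv$ has a weight $w_{uv}\ge 0$. We put $w_{uv}=0$ when $u$ and $v$ are not adjacent. QBPG asks for a set $S\subseteq V$ maximizing

$$
f(S)=\sum_{v\in V}a_vx_v-\sum_{uv\in E}w_{uv}x_ux_v ,
$$

where $x\in\{0,1\}^V$ is the incidence vector of $S$.

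Taking every edge weight larger than $\max_v|a_v|$ gives weighted MAXIMUM-INDEPENDENT-SET. For weights $c_{uv}\ge0$, the objectives of MAXIMUM-CUT and DIRECTED-MAXIMUM-CUT are

$$
\sum_{\text{edges }uv}c_{uv}(x_u+x_v-2x_ux_v)
\qquad\text{and}\qquad
\sum_{\text{arcs }(u,v)}c_{uv}(x_u-x_ux_v),
$$

and both have the required form.

Running times count an addition, subtraction or comparison of weights as one operation. The length of a path or cycle is its number of edges. Other terminology follows [2].

## 3 The bipartite case

We use the classical reduction of quadratic 0–1 problems to cuts (see [12]), and the fact that a minimum source–sink cut in a network with $O(n)$ nodes and nonnegative capacities can be found in $O(n^3)$ operations [4].

**Lemma 1.** *QBPG on a bipartite graph with $n$ vertices can be solved in $O(n^3)$ operations.*

**Proof.** Removing a vertex with $a_v\le0$ from $S$ never decreases $f(S)$, so we delete all such vertices. Let $X,Y$ be the colour classes. Add a source with an arc of capacity $a_u$ to each $u\in X$, and a sink with an arc of capacity $a_v$ from each $v\in Y$. Direct each edge $uv$ from $X$ to $Y$ and give it capacity $w_{uv}$.

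To $S\subseteq V$ assign the cut whose source side consists of the source, $X\cap S$ and $Y\setminus S$. Every cut arises from exactly one $S$, and its capacity is

$$
\sum_{v\notin S}a_v+\sum_{uv\in E,\ u,v\in S}w_{uv}=\sum_{v\in V}a_v-f(S).
$$

Hence a minimum cut gives an optimal set. ∎

## 4 Removing blocks

Let $H$ be a connected graph with at least two vertices. We recall the standard facts about its blocks [2, Section 3.1]. Each block is an edge or is 2-connected, each cycle lies in one block, and the blocks and cutvertices form a tree. This tree can be computed in linear time [7].

A *path to* a block $B$ is a path whose last vertex, and no other, lies in $B$. All paths in $H$ from a given vertex to $B$ have the same last vertex, since otherwise $B$ could be enlarged. Applying this to a supposed common vertex of two paths gives:

$$
\text{two paths to } B \text{ in } H \text{ with different last vertices are disjoint.}\tag{1}
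$$

Now fix a root $r\in V(H)$. The *top* of a block $B$ is the last vertex $t$ of the paths from $r$ to $B$. Rooting the block tree accordingly shows that the graphs $B-t$, one for each block, are pairwise disjoint and cover $V(H)\setminus\{r\}$. It also shows that there is a *leaf block*, in which no vertex except the top belongs to another block.

The following reduction comes from [8] and [10].

**Lemma 2.** *Let $H$ be a rooted connected graph with $h\ge2$ vertices. QBPG on $H$ can be solved by solving two instances on $B-t$ for each block $B$ with top $t$, and performing $O(h^2)$ further operations.*

**Proof.** Let $B$ be a leaf block with top $t$. For $\varepsilon\in\{0,1\}$, solve QBPG on $B-t$ with vertex weights $a_v-\varepsilon w_{vt}$. Let $S_\varepsilon$ be an optimal set and $m_\varepsilon$ its value.

Consider a set $S$ of vertices outside $B-t$, and put $\varepsilon=1$ if $t\in S$ and $\varepsilon=0$ otherwise. All edges leaving $B-t$ go to $t$. So the best extension of $S$ into $B-t$ is $S\cup S_\varepsilon$, of value

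$$
f(S)+m_0+\varepsilon(m_1-m_0).
$$

We may therefore add $m_1-m_0$ to $a_t$ and delete $B-t$: an optimal set $S$ for the new instance gives the optimal set $S\cup S_\varepsilon$ for the old one.

The other blocks and their tops are unchanged. Repeat until only $r$ remains, select $r$ if its weight is positive, and undo the deletions in reverse order. The further work is $O(|V(B)|^2)$ for each block $B$, and $O(h^2)$ in all. ∎

## 5 Solving QBPG by recursion on blocks

The algorithm takes an instance on a connected graph $H$ with root $r$.

> **SOLVE$(H,r)$.** If $H$ is bipartite, apply Lemma 1. Otherwise apply Lemma 2, and solve each instance on $B-t$ by calling SOLVE$(B-t,c)$, where $c$ is any neighbour of $t$ in $B$.

Each graph $B-t$ is connected and smaller than $H$, so the algorithm terminates with an optimal set. It remains to bound the depth of the recursion.

An *ear* of a subgraph $B$ of $G$ is a path in $G$ that has two distinct ends in $B$ and no other vertex in $B$. In particular, an edge of $B$ is an ear of $B$.

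**Lemma 3.** *Let $B$ be a 2-connected subgraph of $G$, and let $R$ be an ear of $B$ with an end $t$. Root $B-t$ at any neighbour $c$ of $t$ in $B$. Then every block $B'$ of $B-t$ has an ear that is longer than $R$ and ends at the top $t'$ of $B'$.*

**Proof.** Let $P$ be a path in $B-t$ from the other end of $R$ to $B'$. Choose a path $Q$ in $B$ from $t$ to $B'$ as follows.

- If $P$ ends at $t'$, take $Q$ in the connected graph $B-t'$.
- Otherwise, take the edge $tc$ followed by a path in $B-t$ from $c$ to $B'$. This path ends at $t'$.

In both cases $P$ and $Q-t$ are paths to $B'$ in $B-t$ with different last vertices, one of which is $t'$. They are disjoint by (1). The inner vertices of $R$ lie outside $B$, so $P\cup R\cup Q$ is an ear of $B'$ ending at $t'$. It is longer than $R$ because $Q$ has an edge. ∎

**Theorem 4.** *For every integer $K\ge0$, QBPG on an $n$-vertex graph $G\in\mathcal G(K)$, with real vertex weights and nonnegative edge weights, can be solved in $O(4^Kn^3)$ operations. For fixed $K$ and rational weights, the running time is polynomial in the bit length of the input.*

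**Proof.** Components can be solved separately, so assume that $G$ is connected. Run SOLVE$(G,r)$ for any vertex $r$. Give this call depth $0$, and let $d$ be the greatest depth of a call.

**Claim.** $d\le 2K$.

**Proof of Claim.** Assume $d\ge1$. Whenever a call of depth $i\ge1$ is made on $B-t$, the block $B$ has an ear of length at least $i$ ending at $t$. For $i=1$ the edge $tc$ is such an ear. Lemma 3 gives the step from $i$ to $i+1$, since a call on $B-t$ makes further calls only if $B-t$ is not bipartite, and then $B$ is 2-connected.

Take a call of depth $d-1$ that makes further calls. Its graph contains an odd cycle, which lies in some block $B$, say with top $t$. The calls on $B-t$ have depth $d$ and make no further calls, so $B-t$ is bipartite. Since $B$ is not bipartite, $t$ has a neighbour in each colour class of $B-t$.

Let $R$ be an ear of $B$ of length at least $d$, with ends $t$ and $s$. The graph $B-t$ is connected. Going from $s$ inside $B-t$ to either of the two neighbours, and then to $t$, gives two $s$–$t$ paths in $B$ of opposite parity. One of them forms an odd cycle with $R$. This cycle has length at least $d+1$, so $d+1\le 2K+1$. This proves the claim.

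Within one call the graphs $B-t$ are disjoint, and each is used twice. Hence every vertex takes part in at most $2^i$ calls of depth $i$. Apart from its subcalls, a call on $h$ vertices uses $O(h^3)=O(hn^2)$ operations. The total is therefore

$$
O\Big(\sum_{i=0}^{2K}2^i\,n^3\Big)=O(4^Kn^3).
$$

Finally, rational weights can be scaled to integers, and they then remain integers. In Lemma 2, forming a subinstance or updating $a_t$ changes the vertex weights by at most $\sum_{v\in V(B-t)}w_{vt}$ in total, and the edges in this sum are discarded. So no instance has a larger value of $\sum_v|a_v|+\sum_{uv}w_{uv}$ than the scaled input, and all numbers have polynomial bit length. ∎

The algorithm does not need to know $K$. The bound in the claim is attained by the complete graph on $2K+2$ vertices.
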